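# On the Almost Everywhere Equivalence of Minty and Stampacchia Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A solution of the Minty Vector Variational Inequality need not solve the Stampacchia one. We ask whether such solutions can fill a set of positive Lebesgue measure, when the feasible set is convex and the order is given by an arbitrary closed, convex and pointed cone. We prove that they cannot if the operator is continuous, is 3-cyclically monotone with respect to the cone, and either is real analytic or satisfies Mastroeni's concavity hypothesis at every feasible point. In particular, almost every minimum point of a convex analytic Vector Optimization Problem minimizes a strictly positive scalarization. This fails for $C^\infty$ data. On every convex body of dimension at least two there is a smooth convex problem, with 14 criteria and a suitable cone, whose exceptional points fill the body up to a set of arbitrarily small measure.

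**Key Words.** Vector Variational Inequalities, Vector Optimization, proper efficiency, Nikodym sets.

## 1 Introduction

Let $X\subseteq\mathbb R^n$ be open and convex, and let $K\subseteq X$ be closed and convex with nonempty interior. Let $C\neq\{0\}$ be a closed, convex and pointed cone in $\mathbb R^\ell$, and let $F:X\to\mathbb R^{\ell\times n}$ be continuous. The Stampacchia and Minty Vector Variational Inequalities (for short, $VVI$ and $MVVI$), due to Giannessi [8, 9], have the solution sets

$$S:=\{y\in K:\ F(y)(y-x)\notin C\setminus\{0\},\ \forall x\in K\},$$
$$M:=\{y\in K:\ F(x)(y-x)\notin C\setminus\{0\},\ \forall x\in K\}.$$

For $\ell=1$ one always has $M\subseteq S$. Mastroeni [13] studied this inclusion for $C=\mathbb R^\ell_+$, under a regularity condition at the solution, and for open cones, under a concavity hypothesis on $F(\cdot)(y-\cdot)$. He also discussed Giannessi's example $K=[-1,0]$, $F(x)=(1,2x)^T$, $C=\mathbb R^2_+$, where the regularity condition fails and $M\setminus S=\{0\}$.

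In that example only one point is lost. Our question is *how large $M\setminus S$ can be* when no regularity condition is imposed and the cone is arbitrary. We measure size by volume. The answer is therefore informative when $M$ itself has positive volume, as often happens when there are more criteria than variables (see [15]).

The later comparisons of $VVI$ and $MVVI$ that we know, such as [16, 1], are pointwise and do not estimate $M\setminus S$. For convex Vector Optimization Problems (for short, $VOP$), the question concerns the minimum points that no strictly positive scalarization detects. The Arrow–Barankin–Blackwell theorem [2] gives density of the detected points in the image space, but in the decision space even density may fail [5]. The closest statement about measure that we know is Larman's theorem [12]: the relative boundaries of the faces of a convex body have zero surface measure.

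The difficulty is the following. If $y\in M\setminus S$, then $F(y)v\in C\setminus\{0\}$ for some $v$, and no point $y+tv$, $t>0$, belongs to $M$. So every point of $M\setminus S$ is accessible by a half-line. Nikodym [14] showed that such sets can have positive measure. For accessibility by lines, this is impossible if the direction is a Lipschitz function of the point [3, 4]. For a general cone, however, the direction $v$ can be very irregular even when $F$ is affine.

In Sect. 2 we derive a growth condition for monotone operators from analyticity, and also from the concavity hypothesis of [13]. In Sect. 3 we prove that this condition and 3-cyclic monotonicity make $M\setminus S$ null, for every cone (Theorem 1). This covers all convex analytic $VOP$. In Sect. 4 we construct, for $n\ge2$ and compact $K$, a cone and a convex $VOP$ of class $C^\infty$ for which $M\setminus S$ fills as much of $K$ as we wish, short of full measure (Theorem 2). We also show that monotonicity cannot be omitted from Theorem 1, even for affine $F$.

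We close with the notation. $|E|$ is the Lebesgue measure of $E$, and $C^*$ is the positive polar of $C$. "Near a set" means on a neighbourhood of it, and "smooth" means $C^\infty$. We put $F_\mu(x):=F(x)^T\mu$. The sets $K\setminus M$ and $K\setminus S$ are $\sigma$-compact, so $M$ and $S$ are Borel sets.

$F$ is *$C$-monotone* iff $(F(x)-F(y))(x-y)\in C$ for all $x,y\in X$. In this case $S\subseteq M$. $F$ is *3-cyclically $C$-monotone* iff

$$F(x)(x-y)+F(y)(y-z)+F(z)(z-x)\in C,\qquad\forall x,y,z\in X. \tag{1.1}$$

Taking $z=y$ shows that (1.1) implies $C$-monotonicity. A map $\phi:X\to\mathbb R^\ell$ is *$C$-convex* iff $\langle\mu,\phi\rangle$ is convex for every $\mu\in C^*$. If such a map is differentiable, its Jacobian $F=\nabla\phi$ satisfies

$$\phi(y)-\phi(x)\in F(x)(y-x)+C, \tag{1.2}$$

and adding three such relations gives (1.1).

## 2 A growth condition for monotone operators

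The following condition says that the variation of $F$ along a segment controls its variation along the continuation of the segment.

**Definition 1.** $F$ has *controlled growth* iff for every compact $Y\subseteq \operatorname{int}K$ there are $\kappa\ge1$ and $\tau_0>0$ with the following property. For all $\mu\in C^*$, $z\in Y$ and $\|u\|\le\tau_0$, the function

$$p(t):=\langle F_\mu(z+tu)-F_\mu(z),u\rangle$$

satisfies

$$|p(t)|\le\kappa\,|t|\,|p(-1)|,\qquad\forall t\in[-1,1]. \tag{2.1}$$

**Proposition 1.** A $C$-monotone operator $F$ has controlled growth in each of the following cases:

1. for all $y\in K$ and $\mu\in C^*$, the function $x\mapsto\langle\mu,F(x)(y-x)\rangle$ is concave;
2. $F$ is real analytic.

In the language of [13], the first hypothesis says that $F(\cdot)(y-\cdot)$ is a $C$-function for every $y\in K$.

**Proof.** In both cases $p$ is nondecreasing and $p(0)=0$.

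1. Choose $\tau_0$ so small that $z\pm2u\in K$, and take $y=z+2u$. Then $(2-t)p(t)$ is concave and vanishes at $0$, so $(2-t)p(t)/t$ is nonincreasing. Comparing with its value at $t=-1$, we obtain (2.1) with $\kappa=3$.

2. We use Noetherianity to get a uniform Bernstein inequality, an idea familiar from [7]. Put $\varphi(t):=\langle F_\mu(z+te),e\rangle$. This function is jointly analytic in $(\mu,z,e,t)$. We restrict the parameters to the compact set where $\|\mu\|=\|e\|=1$ and $z\in Y$.

The ring of analytic germs at a point $(\mu,z,e,0)$ is Noetherian. Hence, for some $N\geq 1$, the derivative $\varphi^{(N+1)}$ with respect to $t$ lies in the ideal generated by $\varphi',\dots,\varphi^{(N)}$. By compactness there are $L,t_0>0$ such that each $\varphi$ satisfies

$$|\varphi^{(N+1)}(t)|\le L\sum_{k=1}^N|\varphi^{(k)}(t)|,\qquad |t|\le t_0,$$

with $N$ in a fixed finite set.

Let $u=\tau e$ with $0<\tau\le\min\{1,t_0\}$, so that $p(t)=\tau(\varphi(\tau t)-\varphi(0))$. Put $\|p\|_N:=\sum_{k=0}^N\max_{[-1,1]}|p^{(k)}|$. The last inequality gives $|p^{(N+1)}|\le L\tau\|p\|_N$ on $[-1,1]$. By Taylor's formula and the equivalence of norms on polynomials of degree at most $N$, there is a constant $\kappa_N$ such that

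$$\|p\|_N\le\kappa_N\Big(\max_{[-1,0]}|p|+\max_{[-1,1]}|p^{(N+1)}|\Big)\le\kappa_N|p(-1)|+\kappa_NL\tau\|p\|_N .$$

For small $\tau$ it follows that $|p'|\le2\kappa_N|p(-1)|$ on $[-1,1]$, which gives (2.1). □

## 3 Equivalence almost everywhere

In this section $F$ is 3-cyclically $C$-monotone and has controlled growth. Put $\mathcal G:=\{F_\mu:\mu\in C^*,\ \|\mu\|=1\}$. By (1.1), every $G\in\mathcal G$ satisfies

$$\langle G(x)-G(z),y-x\rangle\le\langle G(y)-G(z),y-z\rangle. \tag{3.1}$$

We do not look for a regular field of directions. Instead we attach to each point a parallelepiped that contains all short, almost admissible displacements, and we show that these parallelepipeds vary slowly. The covering argument that follows is of the kind used for Macbeath regions [6] and for slowly varying metrics [11, Sect. 1.4].

Fix a compact $Y\subseteq\operatorname{int}K$, with $\kappa$ and $\tau_0$ as in Definition 1, and put

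$$c:=\frac1{18n^2\kappa},\qquad b:=\frac{c^2}4 .$$

Let $\delta>0$, and let $0<\tau\le\tau_0$ be such that the closed $\tau$-neighbourhood of $Y$ lies in $K$. For $z\in Y$ define

$$\Sigma(z):=\{u:\ \|u\|\le\tau,\ \ \langle G(z-u),u\rangle\ge-\delta,\ \forall G\in\mathcal G\}.$$

This set is compact, and it contains a ball about $0$ whose radius does not depend on $z$. Choose $u_1,\dots,u_n\in\Sigma(z)$ maximizing $|\det(u_1,\dots,u_n)|$, and put

$$w(z):=\sum_iu_i,\qquad P(z):=\Big\{\sum_is_iu_i:\ |s_i|\le1\Big\}.$$

By Cramer's rule, $\Sigma(z)\subseteq P(z)$.

**Lemma 1.** Let $z,z'\in Y$ with $z'-z\in\frac c2P(z)$.

1. Every $u\in\frac c4\big(w(z)+cP(z)\big)$ belongs to $\Sigma(z')$ and satisfies
$$\langle G(z'-u),u\rangle\ge\frac c8\langle G(z),u_0\rangle-\delta,\qquad\forall G\in\mathcal G,\ \forall u_0\in\Sigma(z). \tag{3.2}$$
2. $bP(z)\subseteq P(z')$.

**Proof.** 1. Fix $G\in\mathcal G$, and put $d_i:=\langle G(z),u_i\rangle+\delta$ and $d:=\sum_id_i$. Let $p_i$ be the function of Definition 1 for the vector $u_i$. Since $u_i\in\Sigma(z)$, we have $0\le-p_i(-1)\le d_i$. Hence $|p_i(t)|\le\kappa|t|d$ on $[-1,1]$.

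Let $x\in z+cP(z)$ and $m:=\max_i|\langle G(x)-G(z),u_i\rangle|$. Apply (3.1) with $y=z\pm2nc\,u_i$, where the index and the sign realize $m$. This gives

$$2nc\,m-nc\,m\le(2nc)^2\kappa d,$$

that is, $m\le4n\kappa c\,d$. Therefore, whenever $|s_i|\le c$,

$$\Big\langle G(x),\sum_i(1+s_i)u_i\Big\rangle\ge\sum_i(1+s_i)(d_i-\delta-m)\ge(1-c-8n^2\kappa c)d-2n\delta\ge\frac d2-2n\delta .$$

The vector $u$ in the statement lies in $\frac c2P(z)$. So $\|u\|\le\tau$, and we may take $x=z'-u$. We obtain

$$\langle G(z'-u),u\rangle\ge\frac{cd}8-\frac{cn\delta}2 .$$

Since $u_0\in P(z)$, we have $\langle G(z),u_0\rangle\le\sum_i|d_i-\delta|\le d+n\delta$, and (3.2) follows. The choice $u_0=0$ shows that $u\in\Sigma(z')$.

2. Taking differences of the vectors in part 1, we get $\frac{c^2}2P(z)\subseteq\Sigma(z')-\Sigma(z')\subseteq2P(z')$. □

**Theorem 1.** Let $F$ be 3-cyclically $C$-monotone with controlled growth. Then $S\subseteq M$ and $|M\setminus S|=0$. In particular, this holds if $F$ is 3-cyclically $C$-monotone and satisfies either hypothesis of Proposition 1.

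**Proof.** The inclusion follows from monotonicity. Suppose that $|M\setminus S|>0$. Fix a unit vector $\mu_0\in\operatorname{int}C^*$ and put $G_0:=F_{\mu_0}$.

For each $y\in K\setminus S$ there is a unit vector $v$ with $F(y)v\in C\setminus\{0\}$, and then $\langle G_0(y),v\rangle>0$. Since the boundary of $K$ is null, we can find $\alpha>0$ and a compact set $E\subseteq M\cap\operatorname{int}K$ with $|E|>0$ such that each $y\in E$ has a unit vector $v_y$ with

$$F(y)v_y\in C,\qquad\langle G_0(y),v_y\rangle\ge\alpha .$$

Let $Y\subseteq\operatorname{int}K$ be a compact neighbourhood of $E$. Take $\tau$ as above, and so small that $E_\tau:=\{x:\operatorname{dist}(x,E)\le2\tau\}$ lies in $Y$. Put $r:=cb/2$ and, for $y\in E$,

$$z_y:=y+\tau v_y,\qquad H_y:=z_y+rP(z_y)\subseteq E_\tau .$$

We have $\tau v_y\in\Sigma(z_y)$, and hence $y\in z_y+P(z_y)$. By monotonicity, $\langle G_0(z_y),\tau v_y\rangle\ge\alpha\tau$. So Lemma 1 shows that every $H_y$ is contained in the compact set

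$$Z_\delta:=\Big\{z'\in E_\tau:\ \exists u\in\Sigma(z')\ \text{ with }\ \langle G_0(z'-u),u\rangle\ge\frac{c\alpha\tau}8-\delta\Big\}.$$

We now bound $|Z_\delta|$ from below. If $z'\in H_y$, then $bP(z_y)\subseteq P(z')$ by Lemma 1. Thus $z_y-z'\in\frac c2P(z')$, and a second application of the lemma gives $bP(z')\subseteq P(z_y)$. Consequently, if $H_y$ meets $H_{y'}$, then $P(z_y)\subseteq b^{-2}P(z_{y'})$, and so

$$y\in z_{y'}+3b^{-2}P(z_{y'}). \tag{3.3}$$

Choose a maximal pairwise disjoint family among the sets $H_y$. It is finite, because these sets lie in $E_\tau$ and contain balls of a fixed radius. By (3.3), the members of this family, dilated about their centres by the factor $3/(rb^2)$, cover $E$. Hence

$$|Z_\delta|\ge(rb^2/3)^n|E|. \tag{3.4}$$

The constant depends neither on $\delta$ nor on $\tau$.

The sets $Z_\delta$ decrease as $\delta\downarrow0$. If $z'$ belongs to all of them, compactness provides a vector $u$ with $z'-u\in K$ and $F(z'-u)u\in C\setminus\{0\}$. Thus $z'\notin M$, and in particular $z'\notin E$. So (3.4) yields

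$$|E_\tau\setminus E|\ge(rb^2/3)^n|E| .$$

Since $E$ is compact, the left side tends to $0$ with $\tau$. This is a contradiction. □

**Corollary 1.** Under the hypotheses of Theorem 1, for almost every $y\in M$ there is $\mu\in\operatorname{int}C^*$ with $F_\mu(y)=0$.

**Proof.** Almost every $y\in M$ lies in $S\cap\operatorname{int}K$. For such $y$, the range of $F(y)$ meets $C$ only at $0$. Separate this subspace strictly from a compact base of $C$. □

Recall that $y\in K$ is a *$C$-minimum point* of $\phi$ on $K$ iff $\phi(y)-\phi(x)\notin C\setminus\{0\}$ for all $x\in K$.

**Corollary 2.** Let $\phi:X\to\mathbb R^\ell$ be real analytic and $C$-convex. Then almost every $C$-minimum point of $\phi$ on $K$ minimizes $\langle\mu,\phi\rangle$ for some $\mu\in\operatorname{int}C^*$.

**Proof.** By (1.2), every $C$-minimum point solves $MVVI$ for $F=\nabla\phi$, as observed in [9]. Apply Corollary 1 and the convexity of $\langle\mu,\phi\rangle$. □

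## 4 A smooth convex problem for which the equivalence fails

We work in the plane. Let $\Omega$ be a closed square, and let $R^0\subseteq\operatorname{int}\Omega$ be a closed square with sides parallel to the axes. Fix a smooth $\psi:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$ and has $\psi',\psi''>0$ on $(0,\infty)$. For a vector field $v$ we write $\partial_vq(x):=\langle\nabla q(x),v(x)\rangle$.

We will find a large compact set $E$, a field $v$ on $E$ and, for each $y\in E$, a strictly convex function that is minimal at $y$ and has $\partial_v\ge0$ on all of $E$. The main task is to fit all these functions into one finite-dimensional space.

The subdivision into thin triangles in the first lemma follows the tradition of the Besicovitch and Nikodym constructions (see [10]).

**Lemma 2.** For every $\varepsilon>0$ there are a compact set $E_0\subseteq R^0$ with $|R^0\setminus E_0|<\varepsilon$ and a continuous field $v=(1,a)$ on $E_0$ with the following property. For every $\rho>0$, the set $E_0$ is covered by compact convex sets $R_1,\dots,R_m\subseteq R^0$ such that, with

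$$A_i^0:=\operatorname{conv}(R_1\cup\dots\cup R_i),\qquad B_i^0:=\operatorname{conv}(R_i\cup\dots\cup R_m),$$

the following hold:

1. $A_i^0\cap B_{i+1}^0=\emptyset$ for $i<m$, and $\operatorname{diam}(A_i^0\cap B_i^0)<\rho$ for all $i$.
2. There are smooth convex functions $g_i^+,g_i^-\ge0$, vanishing near $A_i^0$ and near $B_i^0$ respectively, with $\partial_vg_i^+>0$ on $E_0\setminus A_i^0$ and $\partial_vg_i^->0$ on $E_0\setminus B_i^0$.

**Proof.** A *cell* is a compact trapezoid with two vertical sides of positive length. Its *rulings* are the lines that divide these two sides in the same ratio. A *stack* is a list of cells $R_1,\dots,R_m$ such that, for $i<j$, the cell $R_j$ lies strictly above every ruling of $R_i$, and $R_i$ lies strictly below every ruling of $R_j$.

The union of a stack carries the continuous field $(1,a)$, where $a(x)$ is the slope of the ruling through $x$. In every stack, the top ruling of $R_i$ shows that $A_i^0\cap B_{i+1}^0=\emptyset$. For a nonvertical line $L$, let $\lambda_L(x)$ be the signed height of $x$ above $L$.

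*Step 1: refining a stack.* Let $0<\eta<1$ and let $\nu$ be a large integer. Cut each cell along equally spaced rulings into $\nu$ trapezoids, and cut each of these by a diagonal into two triangles. In each triangle, shrink the vertical side about its midpoint by the factor $1-\eta^2$, keeping the opposite vertex. Then cut off at that vertex the similar triangle of ratio $\eta$.

What remains is a cell, whose rulings meet at the removed vertex. We call this vertex its *apex*. The operation multiplies horizontal widths by $1-\eta$ and the total area by $(1-\eta^2)^2$.

Order the new cells by their parents and, within each parent, from bottom to top. Two cells with the same parent satisfy the stack condition. Indeed, each avoids the nonvertical sides of its original triangle, and its rulings stay in that triangle across the whole width of the parent. For cells with different parents the condition holds when $\nu$ is large, because on $\Omega$ each new ruling is within $O(1/\nu)$ of a ruling of the parent. The slope field also changes by $O(1/\nu)$. The constants here depend only on the old stack.

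Consider the $i$-th new cell, its parent $R$, and a ruling $L$ of $R$ within $O(1/\nu)$ of the rulings of that cell. For the new stack, $\lambda_L\ge-O(1/\nu)$ on $B_i^0$ and $\lambda_L\le O(1/\nu)$ on $A_i^0$. On the old cells preceding $R$, the function $\lambda_L$ is bounded above by a negative constant. Write a point of $A_i^0\cap B_i^0$ as a convex combination of points of the first $i$ new cells. Then the points outside $R$ have total weight $O(1/\nu)$. Hence

$$\operatorname{diam}(A_i^0\cap B_i^0)\le\operatorname{diam}R+O(1/\nu). \tag{4.1}$$

*Step 2: convex functions for a refined stack.* Let $v$ be the field of the stack. For each $i$ we construct a smooth convex $\gamma_i\ge0$ that vanishes near the cells preceding $R_i$ and has $\partial_v\gamma_i>0$ on $R_i$. Let $o=(o_1,o_2)$ be the apex of $R_i$. For a nonvertical line $L$ through $o$,

$$\partial_v\lambda_L(x)=\frac{\lambda_L(x)}{x_1-o_1},\qquad x\in R_i. \tag{4.2}$$

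Suppose that $o$ is to the left of $R_i$. Take $L$ through $o$, slightly below $R_i$ and still strictly above the preceding cells. Then $\gamma_i:=\psi(\lambda_L)$ works.

Suppose that $o$ is to the right of $R_i$. Consider the lines through $o$, from the lowest ruling up to a line slightly above $R_i$. There is $\sigma>0$ such that all of them satisfy $\lambda_L<-\sigma$ on the preceding cells. Choose finitely many of them, $L_1,L_2,\dots$, ordered upwards over $R_i$, so that the open strips $U_s:=\{-\sigma<\lambda_{L_s}<0\}$ cover $R_i$.

Put $\psi_s:=\psi(\lambda_{L_s}+\sigma)$. By (4.2), on $U_s\cap R_i$ we have $\partial_v\psi_s>0$, and $\partial_v\psi_{s'}\ge0$ for $s'>s$. By compactness, $\gamma_i:=\sum_s\Lambda^s\psi_s$ works for large $\Lambda$.

Now put $g_i^+:=\sum_{j>i}\Lambda^j\gamma_j$, with a new large $\Lambda$. On $R_j$, $j>i$, the later terms vanish and the $j$-th term dominates the earlier ones. So $\partial_vg_i^+>0$ there. The zero set of $g_i^+$ is convex, and thus it contains a neighbourhood of $A_i^0$. A reflection in a horizontal line gives $g_i^-$.

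*Step 3: the limit.* Start from the stack $\{R^0\}$ and refine repeatedly, with $\eta_k=1/(k+k_0)$. Since $\sum\eta_k=\infty$, the widths tend to $0$. Since $\sum\eta_k^2\le1/k_0$, the intersection $E_0$ of the unions of the stacks satisfies $|R^0\setminus E_0|<\varepsilon$ for large $k_0$.

The strict inequalities of Step 2 for the $k$-th stack survive any change of the slopes by at most some $\theta_k\in(0,2^{-k})$. Choose the integers $\nu_k\to\infty$ successively, so that the error in (4.1) tends to $0$ and, for every $k$, the slope changes after stage $k$ add up to at most $\theta_k$. Then the slopes converge uniformly on $E_0$ to a continuous function $a$, and the diameters of the cells tend to $0$. A sufficiently late stack satisfies 1 and 2. □

We remove a little more from $E_0$. For each $k\ge1$, delete the points at distance less than $\theta2^{-k}k^{-2}$ from the lines of the square grid of mesh $2^{-k}$. For small $\theta>0$, the remaining compact set $E$ still satisfies $|R^0\setminus E|<\varepsilon$. A smooth map is called *$E$-quadratic* iff it agrees with a polynomial map of degree at most two near each point of $E$.

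Let $\mathcal Q$ be the convex cone of smooth convex functions $q$ on $\Omega$ with $\partial_vq\ge0$ on $E$. We write $q\succeq q'$ iff $q-q'\in\mathcal Q$.

**Definition 2.** A function $q\in\mathcal Q$ is *centred on* a compact set $N$ iff $\nabla q=0$ on $N$, the Hessian of $q$ is positive definite on $\Omega\setminus N$, and $\partial_vq>0$ on $E\setminus N$.

By compactness, for smooth $p$,

$$q\text{ centred on }N,\quad\nabla p=0\text{ near }N\quad\Longrightarrow\quad q+tp\in\mathcal Q\ \text{ for small }|t|. \tag{4.3}$$

The next lemma shows that four functions suffice at any single scale, however many pieces there are.

**Lemma 3.** For every $\rho>0$ there are pairwise disjoint compact sets $N_1,\dots,N_m\subseteq\Omega$ of diameter less than $\rho$ whose interiors cover $E$, an $E$-quadratic map $h:\Omega\to\mathbb R^4$, and vectors $c_j\in\mathbb R^4$ such that $\langle c_j,h\rangle$ is centred on $N_j$ for every $j$.

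**Proof.** Apply Lemma 2. Let $A_i$ and $B_i$ be closed neighbourhoods of $A_i^0$ and $B_i^0$, all of the same radius. If the radius is small, then:

- these sets lie in $\Omega$, and $A_i\cap B_{i+1}=\emptyset$;
- $g_i^+$ vanishes on $A_i$, and $g_i^-$ vanishes on $B_i$;
- the sets $N_i:=A_i\cap B_i$ have diameter less than $\rho$.

The $A_i$ increase and the $B_i$ decrease, so the $N_i$ are pairwise disjoint. Their interiors cover $E$, and the sets $E\setminus A_i$ and $E\setminus B_i$ are compact.

We first adjust $g_i^+$. The compact convex set $A_i$ is a countable intersection of discs $\{\|x-o_k\|\le r_k\}$. For rapidly decreasing $\epsilon_k>0$, the function $\sum_k\epsilon_k\psi(\|x-o_k\|^2-r_k^2)$ is smooth and convex on $\Omega$. It vanishes on $A_i$ and has positive definite Hessian elsewhere. After adding a small multiple of it, $g_i^+$ is centred on $A_i$.

Next, in each square of the grid of mesh $2^{-k}$ that meets $E\setminus A_i$, add $\zeta\cdot(T-g_i^+)$ to $g_i^+$. Here $T$ is the second-order Taylor polynomial of $g_i^+$ at the centre of the square. The cutoff $\zeta$ is supported in the open square and equals $1$ near the points of $E$ in it. By the choice of $E$, its derivatives of order $s\le2$ can be taken to be $O((2^kk^2)^s)$. So the correction is $O(2^{-k}k^4)$ in the $C^2$ norm. For large $k$ it is supported in a fixed compact set disjoint from $A_i$.

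We may thus assume that $g_i^+$ is $E$-quadratic, vanishes on $A_i$ and is centred on $A_i$. We treat $g_i^-$ and $B_i$ in the same way.

For $i\le m-2$ choose a smooth $\chi_i$ equal to $1$ near $A_{i+1}$ and to $0$ near $B_{i+2}$. For $i\ge m-1$ put $\chi_i:=1$. Each $\chi_i$ is locally constant near $E$. Define

$$q_j^+:=\sum_{i=1}^m(i-j+1)\Lambda^{i-j}\chi_ig_i^+ .$$

Every $q_j^+$ is a linear combination of the two $E$-quadratic functions $\sum_i\Lambda^i\chi_ig_i^+$ and $\sum_ii\Lambda^i\chi_ig_i^+$. The term $i=j-1$ is zero, and so

$$q_j^+=g_j^++\sum_{i=j}^{m-1}\Lambda^{i-j}\Big[(i-j+2)\Lambda g_{i+1}^++(i-j+1)(\chi_i-1)g_i^+\Big]+\sum_{i\le j-2}(i-j+1)\Lambda^{i-j}\chi_ig_i^+ .$$

For large $\Lambda$ each bracket belongs to $\mathcal Q$ by (4.3), since $\chi_i-1$ vanishes near $A_{i+1}$. The terms of the last sum vanish near $B_j$, and their coefficients tend to $0$ as $\Lambda\to\infty$. By (4.3) again,

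$$q_j^+\succeq g_j^+-\tfrac12g_j^-$$

for large $\Lambda$. Moreover $\nabla q_j^+=0$ on $N_j$, because for $i\ge j$ both $g_i^+$ and its gradient vanish on $A_i\supseteq N_j$.

Reversing the order, we obtain functions $q_j^-\succeq g_j^--\frac12g_j^+$ with $\nabla q_j^-=0$ on $N_j$. They lie in the span of two more $E$-quadratic functions. Then $q_j^++q_j^-\succeq\frac12(g_j^++g_j^-)$, so $q_j^++q_j^-$ is centred on $N_j$. Let $h$ consist of the four spanning functions. □

To handle all scales at once, we use two blocks of four coordinates alternately. A block can be used again as soon as it is a polynomial near each current piece.

**Proposition 2.** There are a smooth map $f:\Omega\to\mathbb R^{14}$, whose last five components are $x_1,x_2,x_1^2,x_1x_2,x_2^2$, and a continuous map $\mu:E\to\mathbb R^{14}$, with first component $1$, such that $\langle\mu(y),f\rangle$ is centred on $\{y\}$ for every $y\in E$.

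**Proof.** We construct successively smooth maps

$$f=(f_0,H,H',x_1,x_2,x_1^2,x_1x_2,x_2^2),$$

where $H,H':\Omega\to\mathbb R^4$ are $E$-quadratic. Each comes with a finite family of pairwise disjoint compact sets $N$ whose interiors cover $E$, and with vectors $\mu_N$ having first component $1$. We require that:

(a) $\langle\mu_N,f\rangle$ is centred on $N$;

(b) one of the two blocks, say $H$, agrees near each $N$ with a polynomial map $H_N$ of degree at most two.

We start with $f_0=0$, $H=H'=0$, the single set $N=\Omega$, and $\mu_N=(1,0,\dots,0)$.

At step $k\ge1$, choose $\rho<1/k$ so small that every compact set of diameter less than $\rho$ meeting $E$ lies in some $N$ and has a neighbourhood on which $H'$ is a polynomial map of degree at most two. Take $N_j$, $h$ and $c_j$ from Lemma 3, and discard the $N_j$ that miss $E$.

Let $\xi_N\in\mathbb R^4$ be the block of $\mu_N$ that multiplies $H$. Choose a smooth $\xi:\Omega\to\mathbb R^4$ equal to $\xi_N$ near each $N$. For $t>0$, obtain $\hat f$ from $f$ by the replacements

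$$\hat H:=H+th,\qquad\hat f_0:=f_0-t\langle\xi,h\rangle .$$

If $N_j\subseteq N$, obtain $\mu_{N_j}$ from $\mu_N$ as follows. Add $tc_j$ to the block $\xi_N$, and subtract from the last five components $t$ times the corresponding coefficients of the polynomial $\langle c_j,H_N\rangle$. Up to an additive constant,

$$\langle\mu_{N_j},\hat f\rangle=\langle\mu_N,f\rangle+t\Big[\langle\xi_N-\xi,h\rangle+\langle c_j,H-H_N\rangle\Big]+t^2\langle c_j,h\rangle .$$

The bracket vanishes near $N$. Hence the gradient of the left side vanishes on $N_j$. By (4.3), for small $t$,

$$\langle\mu_{N_j},\hat f\rangle\succeq(1-2^{-k})\langle\mu_N,f\rangle+t^2\langle c_j,h\rangle. \tag{4.4}$$

So (a) holds for the new family, and (b) holds with the block $H'$. We also take $t$ so small that $\|\hat f-f\|_{C^k}\le2^{-k}$ and $\|\mu_{N_j}-\mu_N\|\le2^{-k}$.

Let $f^k$ be the map obtained at step $k$. For $y\in E$, let $N^k(y)$ be the set of that step containing $y$, and let $\mu^k(y)$ be its vector. The maps $f^k$ converge in $C^\infty(\Omega)$ to a map $f$. The locally constant maps $\mu^k$ converge uniformly to a continuous map $\mu$. Iterating (4.4) and passing to the limit gives

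$$\langle\mu(y),f\rangle\succeq\pi\,\langle\mu^k(y),f^k\rangle\quad\text{for all }k,\qquad\pi:=\prod_{i\ge1}(1-2^{-i})>0 .$$

The sets $N^k(y)$ shrink to $\{y\}$, and the gradient of every $\langle\mu^k(y),f^k\rangle$ vanishes at $y$. Hence $\langle\mu(y),f\rangle$ is centred on $\{y\}$. □

**Theorem 2.** Let $n\ge2$, let $K\subseteq\mathbb R^n$ be compact and convex with nonempty interior, and let $\varepsilon>0$. There are a closed, convex and pointed cone $C\subseteq\mathbb R^{14}$ with nonempty interior, an open convex set $X\supseteq K$, and a smooth $C$-convex map $\phi:X\to\mathbb R^{14}$ such that, for $F=\nabla\phi$,

$$|M\setminus S|>|K|-\varepsilon .$$

Moreover, on a subset of $K$ of measure greater than $|K|-\varepsilon$, every point is a $C$-minimum point of $\phi$ and minimizes no function $\langle\mu,\phi\rangle$ on $K$ with $\mu\in\operatorname{int}C^*$.

**Proof.** Write $\bar x:=(x_1,x_2)$ for $x\in\mathbb R^n$. Take $R^0$ containing the projection of $K$. Construct $E$ with $|R^0\setminus E|$ so small that

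$$W:=\{y\in\operatorname{int}K:\ \bar y\in E\}$$

has measure greater than $|K|-\varepsilon$. With $f$ and $\mu(\cdot)$ from Proposition 2, put $X:=\operatorname{int}\Omega\times\mathbb R^{n-2}$ and $\phi(x):=f(\bar x)$.

For small $s>0$, the function $x_1+s(x_1^2+x_2^2)$ has positive definite Hessian, and its derivative $\partial_v$ is positive on $E$. These properties are stable. So there is a closed ball $D\subseteq\mathbb R^{14}$, consisting of vectors with positive first component, such that $\langle\mu,f\rangle\in\mathcal Q$ for all $\mu\in D$.

Let $\Gamma$ be the convex cone generated by the compact set $D\cup\mu(E)$. It is closed and pointed, and it has nonempty interior. The same holds for $C:=\Gamma^*$, and $C^*=\Gamma$. Since $\langle\mu,f\rangle\in\mathcal Q$ for all $\mu\in\Gamma$, the map $\phi$ is $C$-convex.

Let $y\in W$. The function $\langle\mu(\bar y),f\rangle$ is strictly convex and is minimal at $\bar y$. So $\phi(y)-\phi(x)\in C$ forces $\bar x=\bar y$, and then $\phi(x)=\phi(y)$. Thus $y$ is a $C$-minimum point, and $y\in M$ by (1.2).

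Put $u:=(v(\bar y),0)\in\mathbb R^n$. By the definition of $\mathcal Q$, we have $\langle\mu,F(y)u\rangle\ge0$ for all $\mu\in\Gamma$, so $F(y)u\in C$. The component of $F(y)u$ corresponding to the criterion $x_1$ equals $1$. Taking $x=y-tu\in K$ with small $t>0$, we see that $y\notin S$. Finally, $\langle\mu,F(y)u\rangle>0$ for every $\mu\in\operatorname{int}C^*$, so $y$ does not minimize $\langle\mu,\phi\rangle$ on $K$. □

Thus the growth condition cannot be omitted from Theorem 1, and analyticity cannot be replaced by smoothness in Corollary 2. The next example shows that, without monotonicity, even affine operators behave badly.

**Example 1.** Let $E$ and $v=(1,a)$ be as above. No point $q\in E$ has the form $p+tv(p)$ with $p\in E$ and $t>0$. Otherwise $\langle\mu(q),f\rangle$ would be nondecreasing from $p$ to its unique minimum point $q$.

Let $n=4$ and $\ell=5$, and let $K$ be a convex body whose projection lies in $R^0$. For $u=(u_1,u_2,u')$ with $u'\in\mathbb R^2$, define the affine operator

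$$F(x)u:=\big(u_1,\ u_2,\ u'+\tfrac12u_1\bar x,\ 2\langle\bar x,u'\rangle\big).$$

Let $C$ be the convex cone generated by the vectors $e(p):=(1,a(p),p,\|p\|^2)$, $p\in E$. It is closed and pointed. The linear functional

$$w\mapsto w_5-2\langle\bar x,(w_3,w_4)\rangle+\|\bar x\|^2w_1$$

vanishes on the range of $F(x)$ and equals $\|p-\bar x\|^2$ at $e(p)$. Hence $F(x)u\in C\setminus\{0\}$ iff $\bar x\in E$ and $u$ is a positive multiple of $(v(\bar x),\bar x/2)$. It follows that every $y\in\operatorname{int}K$ with $\bar y\in E$ belongs to $M\setminus S$.

**Remark 1.** The cones in Theorem 2 and Example 1 cannot be polyhedral when $|M\setminus S|>0$. Suppose that $C$ is polyhedral and $F$ is locally Lipschitz, and fix $\mu_0\in\operatorname{int}C^*$. For $y\in K\setminus S$, the polyhedron $\{v:F(y)v\in C,\ \langle\mu_0,F(y)v\rangle=1\}$, intersected with a suitable orthant, has a vertex $v_y$. This vertex is one of finitely many rational functions of $F(y)$.

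If $|M\setminus S|>0$, then $v_y$ can therefore be chosen Lipschitz on a compact set $E'\subseteq M\setminus S$ of positive measure. For small $t>0$, the map $y\mapsto y+tv_y$ sends $E'$ onto a set of measure at least $2^{-n}|E'|$, disjoint from $E'$ and within distance $O(t)$ of it. This is impossible as $t\to0$. It is the same Lipschitz obstruction as in [3, 4].

**Remark 2.** The assumption $n\ge2$ in Theorem 2 is necessary. For $n=1$, a point of $M\setminus S$ is the least or the greatest point of $M$. We do not claim that 14 is the least possible number of criteria. We also do not know whether 3-cyclic monotonicity can be weakened to monotonicity in Theorem 1. The stronger property is used only through (3.1).
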